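\documentclass{autart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\top}
\newcommand{\ep}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rp}{\operatorname{Re}}
\newcommand{\Ip}{\operatorname{Im}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\begin{frontmatter}
\title{The Price of Constraint-Independent Stability in Primal-Dual Gradient Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Instant model predictive control (iMPC) replaces the online solver by primal-dual gradient dynamics.
Its known stability conditions do not involve the inequality constraints, and they are conservative.
We ask how much performance a better condition of this kind could recover.
For stable, minimum-phase, single-input plants and quadratic objectives, we prove a lower bound on the integral square error of a small, warm-started set-point change.
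The bound holds for every continuous-time iMPC that is globally asymptotically stable under all row scalings of a fixed input bound, whatever the horizon, the weights, the gain, or the method of proof.
On a chain of $n\geq25$ equal lags, the best such controller reduces the open-loop error by a fraction of exact order $n^{-1/2}$, whereas exactly solved MPC can be globally stable with an arbitrarily small error.
We also treat sampled-data controllers of any structure that are certified by the sum of a controller storage, initially zero, and a convex even storage of the unforced plant.
On the same chain, with a sampling period of at most one time constant, their fraction is $O(\sqrt{\ln n/n})$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Model predictive control (MPC) handles constraints by solving an optimization problem at every sample, which may be more than a small processor can do.
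One remedy is to let the optimization algorithm evolve together with the plant.
Such loops can be shown to be stable when the algorithm is fast enough, whether it runs in continuous time \cite{Nicotra}, performs many iterations per sample \cite{Liao}, or performs one iteration at a high sampling rate \cite{Chen}.

Instant MPC (iMPC), due to Yoshida, Inoue, and Hatanaka \cite{Yoshida}, needs no separation of time scales.
It uses primal-dual gradient (PDG) dynamics as the controller and obtains stability from the dissipativity of both subsystems.
Moriyasu, Kawaguchi, and Kashima \cite{Moriyasu} added a controller gain, proved global asymptotic stability of the whole state, and extended the analysis to sampled-data implementation.
Their conditions are linear matrix inequalities (LMIs) in which the inequality constraints do not appear, so one test covers every admissible constraint.
Related conditions exist for exactly solved quadratic programs \cite{Heath}.
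In feedback optimization, stability at every gain can be enforced by regularizing the objective \cite{Bianchi}.

Both \cite{Yoshida} and \cite{Moriyasu} note that their conditions are conservative, and the latter observes that this may stand in the way of good performance on some plants.
Both leave the matter open.
The results just mentioned are sufficient conditions, so they do not tell us whether a finer analysis would remove the loss.
To our knowledge, no lower bound on the loss is available.

We show that on some plants nearly all of the loss is unavoidable.
Multiplying a constraint row by a positive number does not change the optimal control problem.
A condition that does not read the constraints must therefore guarantee stability under every such scaling, and this consequence alone limits the performance.
Our results concern stable single-input plants and the integral square error $J$ of a set-point change.
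\begin{itemize}
\item Let the plant $G(s)$ be minimum phase and the objective quadratic.
If continuous-time iMPC is globally asymptotically stable under every row scaling of an input bound, then small warm-started changes satisfy
\begin{align*}
J\geq\sup_{s>0}\Big(-\frac{G'(s)}{G(s)}-\frac{33}{8s}\Big)
\end{align*}
(Theorem~\ref{thm_main}).
The equality constraint projection and static pre-controllers are allowed.
A locally exponentially stable design that beats the bound has, for some scaling, a periodic solution that exceeds the input bound by any prescribed factor.
\item For $G(s)=(s+1)^{-n}$ with $n\geq25$, the open-loop error is about $n$, and the best design in this class saves between $\sqrt n/50$ and $4.1\sqrt n$ of it (Theorem~\ref{thm_chain}).
Exactly solved MPC can save almost all of it and remain globally stable (Proposition~\ref{prop_exact}).
\item Consider any sampled-data controller that starts with zero storage and is certified by adding its storage to a convex even storage of the unforced plant.
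On the same chain, with sampling period at most one, it saves $O(\sqrt{n\ln n})$ (Corollary~\ref{cor_sampled}).
This covers every step-size rule that enforces the decrease of the Lyapunov function of \cite{Moriyasu}.
\end{itemize}

The closest earlier obstruction that we know is that saturated linear feedback cannot globally stabilize three or more integrators \cite{Fuller,Sussmann}.
Here the plant is stable, the nonlinearity lies in the multipliers, and the conclusion is quantitative.
The classical limits on $J$ come from unstable zeros and vanish for our plants \cite{Kwakernaak,Seron}.
Several tools are borrowed.
The periodic solution is a Hopf bifurcation from infinity \cite{Glover}, obtained by harmonic balance and a degree argument in the spirit of \cite{Bergen}, with the obstruction of \cite{Ize} to handle resonances.
The error estimate starts from a logarithmic integral of the type in \cite{Middleton}, and the sampled-data result uses a resolvent estimate of the type in \cite{Davies,Nikolski}.

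Section~2 states the problem, and Section~3 recalls iMPC.
Section~4 proves the general bounds.
Section~5 evaluates them on the chain of lags and constructs a design of matching order.
Section~6 concludes.

\paragraph*{Notation}
We write $(v)_l$ for the $l$-th entry of $v$, $[v;w]$ for stacked vectors, $\circ$ for the entrywise product, and $\mathbf 1$ for the vector of ones.
The open and closed right half-planes are $\CC_+$ and $\bar\CC_+$.
Convolution on $[0,\infty)$ is $*$, and $\norm{\cdot}_1,\norm{\cdot}_2$ are the $L^1$ and $L^2$ norms there.
The value $[a]^+_b$ is $a$ for $b>0$ and $\max(0,a)$ for $b=0$, taken entrywise for vectors.

\section{Problem Statement}

The plant $\mathcal P_{\rm c}$ is
\begin{align*}
\dot x=A_{\rm c}x+B_{\rm c}u,\quad y=c^\T x,
\end{align*}
with $x\in\R^n$, $u,y\in\R$, and $G(s):=c^\T(sI-A_{\rm c})^{-1}B_{\rm c}$.
Let $(A_h,B_h)$ be its zero-order-hold discretization with step $\Delta\tau>0$, and let $w:=[u_0;\ldots;u_{N-1};x_1;\ldots;x_N]$.
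\begin{prob}\label{ocp}
(Input-constrained optimal control)
\begin{align*}
&\min_w\ f(w)=\tfrac12w^\T Pw\\
&\ {\rm s.t.}\ \ Cw+Dx=0,\quad |u_j|\leq\bar u\ \ (0\leq j<N),
\end{align*}
where $P\succ0$, $\bar u>0$, and $Cw+Dx$ stacks the residuals $x_{j+1}-A_hx_j-B_hu_j$ with $x_0=x$.
\end{prob}

As in \cite{Moriyasu}, the target is placed at the origin.
A set-point change of size $r\neq0$ then starts from the steady state
\begin{align*}
x(0)=rx^{\rm s},\quad x^{\rm s}:=-A_{\rm c}^{-1}B_{\rm c},
\end{align*}
and we measure the response by
\begin{align*}
J:=\frac1{r^2}\int_0^\infty y(t)^2\,\dd t .
\end{align*}
The value for $u\equiv0$ is denoted by $J_0$.
It is the error incurred by applying the new steady-state input and waiting.
Our question is how far below $J_0$ a controller with a stability guarantee can bring $J$.
A lower bound on $J$ remains valid if an input penalty is added.

\section{Preliminaries}

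\subsection{Assumptions}

\begin{assum}\label{ass_stable}
$A_{\rm c}$ is Hurwitz and $G(0)=1$.
\end{assum}
\begin{assum}\label{ass_mp}
$G$ has no zero in $\bar\CC_+$.
\end{assum}
The dissipativity assumption of \cite{Moriyasu} requires $A_{\rm c}+A_{\rm c}^\T\prec0$, which implies that $A_{\rm c}$ is Hurwitz.
The condition $G(0)=1$ fixes the unit of $y$.

\subsection{Instant MPC}

Let
\begin{align*}
v=Uw+Fx\in\R^N
\end{align*}
be the planned input sequence.
The original controller has $U=[I\ O]$ and $F=O$.
The equality constraint projection of \cite[Section~4.4]{Moriyasu} gives
\begin{align*}
U&=[I\ O]\,(I-C^\T(CC^\T)^{-1}C),\\
F&=-[I\ O]\,C^\T(CC^\T)^{-1}D.
\end{align*}
A static pre-controller, with the bound imposed on the physical input, gives another choice of $U,F$ and changes $C,D$.
In all these cases the first row $e^\T$ of $U$ is nonzero.
For the projection, this is because $\ker C$ contains a vector with $u_0=1$.
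Our lower bound holds for arbitrary real matrices $C,D,U,F$ with $e\neq0$.

We write the input bound as the rows $\rho\circ(\pm v-\bar u\mathbf 1)\leq0$, where $\rho\in\R^N_{>0}$ is a \emph{row scaling}.
Problem~\ref{ocp} does not depend on $\rho$.
The controller $\mathcal C_{\rm c}$ of \cite{Yoshida,Moriyasu} is
\begin{align}
\dot w&=-\zeta\Big(Pw+U^\T p+\kappa C^\T\Big(\lambda+\frac\beta\zeta\dot\lambda\Big)\Big),\nonumber\\
\dot\lambda&=\zeta\tau(-\alpha\lambda+Cw+Dx),\nonumber\\
\dot\mu^\pm&=\zeta\,[\rho\circ(\pm v-\bar u\mathbf 1)]^+_{\mu^\pm},\label{mu}\\
p&=\rho\circ(\mu^+-\mu^-),\quad u=(v)_1,\nonumber
\end{align}
where $\mu^\pm\in\R^N_{\geq0}$, $\alpha,\zeta>0$, $\beta\geq0$, $\kappa=1+2\alpha\beta$, and $\tau=(1+\alpha\beta)^{-1}$.
Solutions are absolutely continuous and satisfy the equations almost everywhere.

\begin{defn}
A \emph{design} is a choice of all the data of $\mathcal C_{\rm c}$ except $\rho$.
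It is \emph{scaling-independently stable} if the origin of $(\mathcal P_{\rm c},\mathcal C_{\rm c})$ is globally asymptotically stable for every $\rho\in\R^N_{>0}$.
\end{defn}
Multiplying a solution and $\bar u$ by the same positive number gives another solution.
Hence this property does not depend on $\bar u$.

\begin{rem}
The theorem in \cite[Section~3.3]{Moriyasu} states that, for a dissipative plant and the original controller, an LMI not involving $g$ implies global asymptotic stability for every convex constraint $g(w)\leq0$ with $g(0)<0$.
A design that passes this LMI is therefore scaling-independently stable.
So is a design that passes any other test with the same conclusion, whether or not the test is based on dissipativity.
\end{rem}

\subsection{Linear Part of the Loop}

With $z:=[w;x;\lambda]$, all the equations except \eqref{mu} take the form
\begin{align}
\dot z=\bar Az-\bar Bp,\quad v=\bar Cz,\label{lin}
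\end{align}
where the matrices do not depend on $\rho$.
Put $T(s):=\bar C(sI-\bar A)^{-1}\bar B$.
Let $F_1$ be the first row of $F$, and define
\begin{align*}
\theta(s)&:=\kappa\tau(\zeta+\beta s)/(s+\zeta\tau\alpha),\\
M(s)&:=(s/\zeta)I+P+\theta(s)C^\T C,\\
\Phi(s)&:=e^\T M(s)^{-1}e,\\
K(s)&:=F_1-\theta(s)e^\T M(s)^{-1}C^\T D,\\
R(s)&:=1-K(s)(sI-A_{\rm c})^{-1}B_{\rm c}.
\end{align*}
Eliminating $\lambda$ gives $Mw=-U^\T p-\theta C^\T Dx$.
Thus $K$ is the transfer function of the controller while $p=0$, and $R$ is the return difference.

\begin{lem}\label{lem_lin}
Suppose that Assumption~\ref{ass_stable} holds and $\bar A$ is Hurwitz.
On $\bar\CC_+$, the functions $\Phi$ and $R$ are analytic, $\Rp\Phi>0$, and $R\neq0$.
Both are positive on $[0,\infty)$, $\Phi(\infty)=0$, $R(\infty)=1$, and
\begin{align}
W(s):=\frac{s}{T_{11}(s)}=\frac{sR(s)}{\Phi(s)}.\label{W}
\end{align}
\end{lem}
\begin{pf}
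For $s\in\bar\CC_+$, the number $(\zeta+\beta s)(\bar s+\zeta\tau\alpha)$ has positive real part, and so has $\theta(s)$.
Hence $M+M^*\succeq2P$ and $M$ is invertible.
With $\xi=M^{-1}e\neq0$ we get $\Rp\Phi=\Rp(\xi^*M^*\xi)>0$.
Since $M^{-1}$ is strictly proper and $A_{\rm c}$ is Hurwitz, $R$ is analytic on $\bar\CC_+$, $\Phi(\infty)=0$, and $R(\infty)=1$.
If only $(p)_1$ is nonzero, then $u=-\Phi\,(p)_1+Kx$, so $T_{11}=\Phi/R$.
As $T_{11}$ has no pole and $\Phi$ has no zero in $\bar\CC_+$, $R$ has no zero there.
Positivity on $[0,\infty)$ follows by continuity.
\end{pf}

\section{Method}

We first show that scaling-independent stability confines the phase of $W$.
We then turn this into a bound on $J$.
Finally, we treat sampled-data controllers by a separate argument.

\subsection{Oscillation of the Multipliers}

At large amplitude, a pair of multipliers acts almost as an integrator.
A negative value of $W$ in $\CC_+$ means that an integrator of suitable gain destabilizes \eqref{lin}.
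This does not yet rule out global stability, because the multipliers switch.
We therefore construct a periodic solution.
Since every design must be covered, we cannot assume transversality or the absence of resonances.
We use instead the following form of the equivariant obstruction in \cite{Ize}, proved in Appendix~1.

\begin{lem}\label{lem_top}
Let $\mathcal J$ be a finite set of positive integers.
Let the circle act on $\mathcal E:=\bigoplus_{j\in\mathcal J}\CC^N$ by $\hat v_j\mapsto{\rm e}^{\im j\varphi}\hat v_j$, and let $\Sigma$ be the unit sphere of $\mathcal E$.
Let $\mathcal D\subset\R^2$ be a closed rectangle, and let $\mathcal F:\mathcal D\times\Sigma\to\mathcal E$ be continuous and commute with the action.
Suppose that continuous maps $\Delta_j:\partial\mathcal D\to{\rm GL}_N(\CC)$ satisfy
\begin{align*}
\norm{\mathcal F-(\Delta_j\hat v_j)_j}<\norm{(\Delta_j\hat v_j)_j}\quad\text{on }\partial\mathcal D\times\Sigma .
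\end{align*}
If the winding numbers $n_j$ of $\det\Delta_j$ satisfy $\sum_jn_j/j\neq0$, then $\mathcal F$ has a zero.
\end{lem}

\begin{thm}\label{thm_osc}
Suppose that Assumption~\ref{ass_stable} holds, $\bar A$ is Hurwitz, and $W(s_0)$ is real and negative for some $s_0\in\CC_+$.
Then, for every $\bar u>0$ and $\Lambda>0$, there is a row scaling for which $(\mathcal P_{\rm c},\mathcal C_{\rm c})$ has a periodic solution with $\max_t|u(t)|\geq\Lambda\bar u$.
\end{thm}
\begin{pf}
\emph{Step 1: a crossing frequency.}
By Lemma~\ref{lem_lin}, $W$ has a continuous argument $\vartheta=\arg s+\arg R-\arg\Phi$ on $\bar\CC_+\setminus\{0\}$ that vanishes on the positive axis.
It is bounded and harmonic in $\CC_+$, so it is the Poisson integral of its boundary values.
Moreover, $\vartheta(\bar s)=-\vartheta(s)$, and $\vartheta(\im\omega)\to\pi/2$ as $\omega\downarrow0$.
Since $|\vartheta(s_0)|\geq\pi$, some $\omega>0$ has $|\vartheta(\im\omega)|>\pi$.

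The rational function $\Ip W(\im\omega)$ is not identically zero, so it has finitely many zeros.
Call $\omega>0$ a \emph{crossing} if $W(\im\omega)<0$ and $\Ip W(\im\omega)$ changes sign there.
The infimum of $\{\omega>0:|\vartheta(\im\omega)|>\pi\}$ is a crossing.
Let $\omega_0$ be the largest crossing, and put $\gamma_0:=-W(\im\omega_0)>0$.

\emph{Step 2: winding numbers.}
In the rest of the proof, $j$ ranges over the odd positive integers.
Define
\begin{align*}
\delta_j(\omega,\gamma)&:=1+\gamma/W(\im j\omega),\\
\mathcal D&:=[\omega_0-a,\omega_0+a]\times[\gamma_0-b,\gamma_0+b],
\end{align*}
where $0<a\leq\omega_0/2$ and $0<b\leq\gamma_0/2$.
Since $|W(\im\omega)|\to\infty$, there is $j_0$, independent of $a,b$, such that $|\delta_j-1|\leq1/2$ on $\mathcal D$ for $j>j_0$.
Choose $b$ so that each number $|W(\im j\omega_0)+\gamma_0|$, $j\leq j_0$, is either zero or greater than $2b$.
Then choose $a$ so that
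\begin{align*}
|W(\im j\omega)-W(\im j\omega_0)|<b,\quad\Ip W(\im j\omega)\neq0
\end{align*}
for $j\leq j_0$ and $0<|\omega-\omega_0|\leq a$.

If $W(\im j\omega_0)\neq-\gamma_0$, then $\delta_j$ has no zero in $\mathcal D$.
Otherwise, $W(\im j\omega)+\gamma$ has positive real part on the edge $\gamma=\gamma_0+b$ and negative real part on the opposite edge.
On each of the other two edges, its imaginary part is a nonzero constant.
Its winding number is thus $\pm1$ if $j\omega_0$ is a crossing, and $0$ if not.
The factor $W(\im j\omega)$ has no zero in $\mathcal D$.
Consequently, no $\delta_j$ vanishes on $\partial\mathcal D$, and the maximality of $\omega_0$ gives the winding numbers
\begin{align}
n_1=\pm1,\quad n_j=0\quad(j\geq3).\label{wind}
\end{align}

\emph{Step 3: the periodic response of the multipliers.}
Take the input bound to be a small $\ep>0$ for now.
For $(\omega,\gamma)\in\mathcal D$, define $\rho$ by
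\begin{align*}
2\zeta(\rho)_1^2=\gamma,\quad2\zeta(\rho)_l^2=\ep\quad(l\geq2).
\end{align*}
To a sequence $\hat v=(\hat v_j)_j$ of vectors in $\CC^N$ with unit $\ell^2$ norm, associate $v(t):=\sum_j\Rp(\hat v_j{\rm e}^{\im j\omega t})$.
This function is antiperiodic, that is, $v(t+\pi/\omega)=-v(t)$.
Set
\begin{align}
(\mu^\pm)_l(t):=\zeta(\rho)_l\max_{0\leq d\leq2\pi/\omega}\int_{t-d}^t\big(\pm(v)_l-\ep\big)\,\dd t'.\label{refl}
\end{align}
The integrand has negative mean, so the maximum is unchanged if it is taken over all $d\geq0$.
Thus $(\mu^\pm)_l(t)=Q(t)-\min_{t'\leq t}Q(t')$, where $Q$ is a primitive of $\zeta(\rho)_l(\pm(v)_l-\ep)$.
If $v$ is continuous, this function is Lipschitz, and its right derivative is $\dot Q$ where it is positive and $\max(0,\dot Q)$ where it is zero.
It is then a periodic solution of \eqref{mu}.

Since $\mu^\pm(t+\pi/\omega)=\mu^\mp(t)$, the function $p=\rho\circ(\mu^+-\mu^-)$ is antiperiodic.
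Its coefficient sequence $\hat p\in\ell^2$ depends continuously on $(\omega,\gamma,\hat v)$, as one sees by writing \eqref{refl} in the variable $\omega t$.

Let $V$ be the antiperiodic primitive of $v$.
If $\ep$ is deleted from the integrand in \eqref{refl}, the maximum becomes $\pm(V)_l(t)+\max(V)_l$, because $\min(V)_l=-\max(V)_l$.
Restoring $\ep$ lowers each maximum by at most $2\pi\ep/\omega$.
Hence
\begin{align*}
\big|(p)_l-2\zeta(\rho)_l^2(V)_l\big|\leq2\pi\zeta(\rho)_l^2\,\ep/\omega .
\end{align*}
With $E_1:={\rm diag}(1,0,\ldots,0)$, we obtain $p=\gamma E_1V+O(\ep)$, uniformly in $t,\omega,\gamma,\hat v$.

\emph{Step 4: closing the loop.}
Define
\begin{align*}
\mathcal F_j(\omega,\gamma,\hat v)&:=\hat v_j+T(\im j\omega)\hat p_j,\\
\Delta_j(\omega,\gamma)&:=I+\frac{\gamma}{\im j\omega}T(\im j\omega)E_1 .
\end{align*}
The map $\mathcal F=(\mathcal F_j)_j$ is continuous and commutes with time shifts.
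As $T$ is bounded on the imaginary axis, Step~3 gives
\begin{align}
\norm{\mathcal F-(\Delta_j\hat v_j)_j}_{\ell^2}=O(\ep)\label{close}
\end{align}
uniformly.
We have $\det\Delta_j=\delta_j$, and $\Delta_j\to I$ uniformly as $j\to\infty$.
The inverses $\Delta_j^{-1}$ are therefore bounded on $\partial\mathcal D$, uniformly in $j$.

Restrict $\hat v$ to the harmonics $j\leq k$, and keep the same harmonics of $\mathcal F$.
By \eqref{wind} and \eqref{close}, Lemma~\ref{lem_top} applies for all $\ep$ below a threshold independent of $k$.
Fix such an $\ep$, and take a zero of the truncated map for each $k$.
Since $T$ is strictly proper and $\hat p$ is bounded, these zeros satisfy $\norm{\hat v_j}\leq{\rm const}/j$, uniformly in $k$.
A subsequence thus converges in $\mathcal D\times\ell^2$.
Its limit has $\norm{\hat v}_{\ell^2}=1$ and $\mathcal F=0$.

Let $z$ be the periodic solution of $\dot z=\bar Az-\bar Bp$ for this limit.
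The equation $\mathcal F=0$ says that $\bar Cz$ and $v$ have the same Fourier coefficients.
So $v=\bar Cz$ is continuous, and $(z,\mu^\pm)$ is a periodic solution of the closed loop with input bound $\ep$.

Finally, $\mathcal F=0$ and \eqref{close} give
\begin{align*}
1\leq{\rm const}\cdot\norm{(E_1\hat v_j)_j}_{\ell^2}+O(\ep).
\end{align*}
Hence $\max|u|$ stays above a positive constant as $\ep\to0$.
Multiplying the solution by $\bar u/\ep$ and taking $\ep$ small proves the claim.
\end{pf}

\subsection{Lower Bound on the Error}

The next lemma bounds the integral square error of a step response by a logarithmic derivative at one real point.

\begin{lem}\label{lem_ise}
Let $H$ be a proper real rational function with no pole or zero in $\bar\CC_+$, and let $H(0)=1$.
Then, for every $s>0$,
\begin{align*}
\frac1{2\pi}\int_{-\infty}^\infty\frac{|1-H(\im\omega)|^2}{\omega^2}\,\dd\omega\geq-\frac{H'(s)}{H(s)}-\frac1{8s}.
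\end{align*}
\end{lem}
\begin{pf}
Put $\ell(\omega):=\ln|H(\im\omega)|^2$, and take the branch of $\log H$ with $\log H(0)=0$.
The function $(H(s)-1-\log H(s))/s^2$ is analytic on $\bar\CC_+$ and is $O(\ln|s|/|s|^2)$ at infinity.
Its integral over the imaginary axis is therefore zero.
Taking real parts gives $\int(2\Rp H-2-\ell)\,\omega^{-2}\dd\omega=0$, and hence
\begin{align}
\int\frac{|1-H|^2}{\omega^2}\,\dd\omega=\int\frac{{\rm e}^\ell-1-\ell}{\omega^2}\,\dd\omega .\label{entropy}
\end{align}
For $\chi<1$, the tangent to the exponential at $\ln(1-\chi)$ yields
\begin{align*}
{\rm e}^\ell\geq(1-\chi)(1+\ell-\ln(1-\chi))\geq(1-\chi)(1+\ell+\chi).
\end{align*}
That is, ${\rm e}^\ell-1-\ell\geq-\chi\ell-\chi^2$.
We insert this in \eqref{entropy} with
\begin{align*}
\chi(\omega):=\frac{\omega^2(\omega^2-s^2)}{(\omega^2+s^2)^2}<1 .
\end{align*}
Differentiating the Poisson formula $\ln H(s)=\frac1{2\pi}\int\frac{s\,\ell}{s^2+\omega^2}\dd\omega$ gives
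\begin{align*}
\frac1{2\pi}\int\frac{\chi\ell}{\omega^2}\,\dd\omega=\frac{H'(s)}{H(s)} .
\end{align*}
The substitution $\omega=s\tan\varphi$ gives
\begin{align*}
\frac1{2\pi}\int\frac{\chi^2}{\omega^2}\,\dd\omega=\frac1{2\pi s}\int_{-\pi/2}^{\pi/2}\!\sin^2\!\varphi\,\cos^2\!2\varphi\,\dd\varphi=\frac1{8s},
\end{align*}
and the claim follows.
\end{pf}

A \emph{warm start} means that $\mu^\pm(0)=0$ and that $(w(0),\lambda(0))$ solves $\dot w=0$, $\dot\lambda=0$ with $p=0$ and $x=x(0)$.
The solution is unique because $M(0)$ is invertible.
For small $|r|$, it is the fixed point of the optimizer for the initial state.

\begin{thm}\label{thm_main}
Under Assumptions~\ref{ass_stable} and \ref{ass_mp}, every scaling-independently stable design satisfies
\begin{align}
J\geq\sup_{s>0}\Big(-\frac{G'(s)}{G(s)}-\frac{33}{8s}\Big)\label{main}
\end{align}
for all sufficiently small warm-started set-point changes.
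If $\bar A$ is Hurwitz and \eqref{main} fails for such changes, then the conclusion of Theorem~\ref{thm_osc} holds.
\end{thm}
\begin{pf}
Multipliers that start at zero stay there while $z$ is small, and then $\dot z=\bar Az$.
Hence asymptotic stability implies that $\bar A$ is Hurwitz.
Global asymptotic stability also excludes nonzero periodic solutions.
By Theorem~\ref{thm_osc}, both claims follow if we prove \eqref{main} when $\bar A$ is Hurwitz and $W$ takes no negative real value in $\CC_+$.

In that case, since $W$ has no zero in $\CC_+$, its principal square root maps $\CC_+$ into itself.
So does $\Phi$.
Both are positive on the positive axis.
By the Schwarz--Pick lemma, such a map $\psi$ satisfies $|\psi'(s)|\leq\psi(s)/s$ for $s>0$.
From \eqref{W},
\begin{align}
\frac{R'(s)}{R(s)}=\frac{W'(s)}{W(s)}+\frac{\Phi'(s)}{\Phi(s)}-\frac1s\geq-\frac4s .\label{slope}
\end{align}

For small $|r|$, the multipliers remain zero for all time, whatever $\rho$ is.
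The warm start gives $u(0)=K(0)x(0)=(1-R(0))r$.
The deviation $x-x(0)$ is the zero-state response of the plant to $u-r$.
Likewise, $u-u(0)$ is the zero-state response of the controller to $x-x(0)$.
The Laplace transform $\tilde u$ therefore satisfies
\begin{align*}
\tilde u-u(0)/s=(1-R(s))(\tilde u-r/s),
\end{align*}
so that $\tilde u-r/s=-rR(0)/(sR(s))$.
Thus
\begin{align*}
\tilde y=\frac rs(1-H(s)),\quad H(s):=G(s)\frac{R(0)}{R(s)} .
\end{align*}
By Lemma~\ref{lem_lin} and Assumptions~\ref{ass_stable} and \ref{ass_mp}, $H$ meets the conditions of Lemma~\ref{lem_ise}.
Parseval's identity and that lemma give $J\geq-G'/G+R'/R-1/(8s)$.
Inserting \eqref{slope} proves \eqref{main}.
\end{pf}

\begin{rem}
The right-hand side of \eqref{main} depends only on the plant.
It is positive whenever the relative degree is at least five, since $-sG'(s)/G(s)$ tends to the relative degree as $s\to\infty$.
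Stability is needed only at the gain $\zeta$ that is used.
Raising $\zeta$, lengthening the horizon, or adding an optimal linear pre-controller cannot avoid the bound.
\end{rem}

\subsection{Sampled-data System}

The discrete-time controller of \cite{Moriyasu} shortens the multiplier step until the sum of the plant and controller storages decreases.
This rule excludes periodic solutions, so Theorem~\ref{thm_osc} does not carry over.
However, the decrease of such a sum is itself restrictive, whatever the controller is.

Let $\Delta t>0$ be the sampling period.
In this subsection, $x_k=x(k\Delta t)$, and $u_k$ is the input held on the $k$-th interval.
With $A_{\rm d}:={\rm e}^{A_{\rm c}\Delta t}$,
\begin{align}
x_{k+1}=A_{\rm d}x_k+(I-A_{\rm d})x^{\rm s}u_k .\label{disc}
\end{align}
\begin{assum}\label{ass_storage}
(Storage certificate)
There is a convex, even, positive definite function $S^{\mathcal P}:\R^n\to\R$ with $S^{\mathcal P}(A_{\rm d}x)\leq S^{\mathcal P}(x)$ for all $x$.
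Along the response, there are numbers $S^{\mathcal C}_k\geq0$ with $S^{\mathcal C}_0=0$ such that $S^{\mathcal C}_k+S^{\mathcal P}(x_k)$ is nonincreasing.
\end{assum}
When $A_{\rm c}+A_{\rm c}^\T\prec0$, this holds for the certified controller of \cite[Section~4.3]{Moriyasu} started from zero, with $S^{\mathcal P}$ a multiple of $\norm x^2$.
It also allows arbitrary nonlinear controllers, active constraints, and set-point changes of any size.
The following estimate is proved in Appendix~2.

\begin{lem}\label{lem_res}
Let the eigenvalues of $A_{\rm c}$ have real parts at most $-\nu<0$.
For every norm $\norm\cdot_*$ on $\R^n$ whose induced norm satisfies $\norm{A_{\rm d}}_*\leq1$,
\begin{align*}
\Delta t\norm{(I-A_{\rm d})^{-1}}_*\leq n(\Delta t+8/\nu).
\end{align*}
\end{lem}

\begin{thm}\label{thm_budget}
Under Assumptions~\ref{ass_stable} and \ref{ass_storage}, with $\nu$ as in Lemma~\ref{lem_res}, the response to a set-point change of size $r$ satisfies
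\begin{align*}
\Big|\int_0^tu\,\dd t'\Big|\leq|r|\big(t+2n(\Delta t+8/\nu)\big)\quad(t\geq0).
\end{align*}
\end{thm}
\begin{pf}
The set $\{x:S^{\mathcal P}(x)\leq S^{\mathcal P}(x_0)\}$ is a compact, convex, symmetric neighborhood of the origin.
It is the unit ball of a norm $\norm\cdot_*$.
Convexity gives $S^{\mathcal P}(ax_0)>S^{\mathcal P}(x_0)$ for $a>1$, so $\norm{x_0}_*=1$.
Assumption~\ref{ass_storage} gives $\norm{A_{\rm d}}_*\leq1$ and $\norm{x_k}_*\leq1$ for all $k$.
Multiplying \eqref{disc} by $(I-A_{\rm d})^{-1}$ and summing, we find
\begin{align*}
\frac{x_0}r\sum_{j<k}u_j=\sum_{j<k}x_j+(I-A_{\rm d})^{-1}(x_k-x_0).
\end{align*}
Take norms, multiply by $\Delta t$, and apply Lemma~\ref{lem_res}.
This proves the claim at $t=k\Delta t$.
Between samples, the integral and the bound are both affine in $t$.
\end{pf}

\section{Example}

We consider the chain of $n$ equal lags
\begin{align}
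(\dot x)_l=-(x)_l+(x)_{l-1}\quad(1\leq l\leq n),\label{chain}
\end{align}
with $(x)_0:=u$ and $y=(x)_n$.
Here $G(s)=(s+1)^{-n}$ and $x^{\rm s}=\mathbf 1$.
Since $A_{\rm c}+A_{\rm c}^\T\prec0$, the plant meets the dissipativity assumption of \cite{Moriyasu} as it stands.
Put
\begin{align*}
\phi_l(t):=\frac{t^{l-1}{\rm e}^{-t}}{(l-1)!},\quad\psi_l(t):=\int_t^\infty\phi_l\,\dd t' .
\end{align*}
After a set-point change, $(x)_l=r\psi_l+\phi_l*u$.
Also, $0\leq\psi_l\leq1$, $\norm{\psi_l}_1=l$, and $\int_0^\infty t\psi_l\,\dd t=l(l+1)/2$.

For $0<a<\sqrt n$, the choice $s=a/(\sqrt n-a)$ gives
\begin{align}
-\frac{G'(s)}{G(s)}-\frac{a^2}s=\frac n{1+s}-\frac{a^2}s=(\sqrt n-a)^2 .\label{opt}
\end{align}
We have $J_0=\norm{\psi_n}_2^2\leq\norm{\psi_n}_1$.
Together with Lemma~\ref{lem_ise} for $H=G$ and \eqref{opt} for $a^2=1/8$, this shows that
\begin{align}
n-\sqrt{n/2}\leq J_0\leq n.\label{J0}
\end{align}

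\subsection{Control Performance}

\begin{thm}\label{thm_chain}
For the plant \eqref{chain}, let $J_{\inf}$ be the infimum over all scaling-independently stable designs of the value of $J$ for small warm-started set-point changes.
Then
\begin{align*}
J_{\inf}\geq\big(\sqrt n-\sqrt{33/8}\big)^2\quad&(n\geq5),\\
\sqrt n/50\leq J_0-J_{\inf}\leq4.1\sqrt n\quad&(n\geq25).
\end{align*}
The saving $\sqrt n/50$ is achieved by a design with $U=[I\ O]$ and $F=O$.
\end{thm}
\begin{pf}
The first bound follows from Theorem~\ref{thm_main} and \eqref{opt}.
With \eqref{J0}, it gives $J_0-J_{\inf}\leq\sqrt{33n/2}\leq4.1\sqrt n$.
It remains to construct the design.

\emph{The design.}
Let $m:=\lfloor\sqrt n\rfloor\geq5$, $N=1$, $\alpha=1$, $\beta=0$, and
\begin{align*}
f(w):=\frac1\zeta\Big(\frac12u_0^2+\frac12\norm{x_1}^2+\frac1{10}u_0\,(x_1)_{m-1}\Big).
\end{align*}
This form is positive definite.
We will take $\zeta$ large and then $\Delta\tau$ small.
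First put $\Delta\tau=0$, so that $A_h=I$ and $B_h=0$.
With $\eta:=[u;x]$ and $\xi:=[x_1-x;\lambda]$, the controller reads
\begin{align}
\dot u&=-u-\tfrac1{10}(x)_{m-1}-\tfrac1{10}(\xi)_{m-1}-\zeta p,\label{slow}\\
\dot\xi&=\zeta A_{\rm f}\xi+L_1\eta+L_2\xi,\quad A_{\rm f}:=\mat{O&-I\\I&-I}.\nonumber
\end{align}
Here $A_{\rm f}$ is Hurwitz, and $L_1,L_2$ do not depend on $\zeta$.
We call \eqref{chain} and \eqref{slow} with $\xi=0$ and $p=0$ the \emph{slow system}.

\emph{Stability.}
Along the slow system, $\frac12\sum_{l=0}^{m-1}(x)_l^2$ has the derivative
\begin{align*}
-\frac12\sum_{l=1}^{m-1}\big((x)_l-(x)_{l-1}\big)^2-\frac{u^2+(x)_{m-1}^2}2-\frac{u\,(x)_{m-1}}{10},
\end{align*}
which is negative definite in $(x)_0,\ldots,(x)_{m-1}$.
The remaining states form a dissipative chain driven by $(x)_{m-1}$.
Hence, for a small $\ep>0$,
\begin{align*}
V_{\rm s}:=\frac12\sum_{l=0}^{m-1}(x)_l^2+\frac\ep2\sum_{l=m}^n(x)_l^2
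\end{align*}
has a negative definite derivative along the slow system.
Let $A_{\rm f}^\T Y+YA_{\rm f}=-I$ and $V_0:=V_{\rm s}+\xi^\T Y\xi$.
The cross terms between $\eta$ and $\xi$ in $\dot V_0$ do not depend on $\zeta$.
So there is $c_1>0$ such that, for all large $\zeta$,
\begin{align}
\dot V_0\leq-c_1\norm\eta^2-\frac\zeta2\norm\xi^2-\zeta up.\label{V0}
\end{align}
Fix such a $\zeta$.
The matrix $\bar A$ is continuous in $\Delta\tau$, and $\bar B,\bar C$ do not depend on it.
Thus $\dot V_0\leq-c_2\norm z^2-\zeta up$ with $c_2>0$ for all small $\Delta\tau>0$.
By \eqref{mu}, the function $V_0+\frac12(\mu^+)^2+\frac12(\mu^-)^2$ then has derivative at most
\begin{align*}
-c_2\norm z^2-\zeta\rho\bar u(\mu^++\mu^-).
\end{align*}
This proves global asymptotic stability for every $\rho>0$.

\emph{Reduction to the slow system.}
Small changes give $p=0$, so we may work with the linear loop and normalize $r=1$.
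For fixed large $\zeta$, the value $J$ is continuous at $\Delta\tau=0$, since $\bar A$ is Hurwitz there and the warm start is continuous.
At $\Delta\tau=0$, the warm start satisfies $u(0)\to-1/10$ and $\xi(0)\to0$ as $\zeta\to\infty$.
By \eqref{V0}, $\norm\xi_2^2=O(1/\zeta)$.
The slow system is stable and is driven by $\xi$, so $J$ tends to the error $J_{\rm s}$ of the slow system with $u(0)=-1/10$ and $x(0)=\mathbf 1$.
It suffices to show that $J_{\rm s}<J_0-\sqrt n/50$.

\emph{The error of the slow system.}
Since $\psi_m=\psi_1+\phi_1*\psi_{m-1}$, its input satisfies $u=-(\psi_m+\phi_m*u)/10$.
Young's inequality gives
\begin{align*}
\norm u_1\leq\frac m9,\quad\norm u_2^2\leq\frac m{81},\quad\Big\|u+\frac{\psi_m}{10}\Big\|_1\leq\frac m{90}.
\end{align*}
Put $q(t):=\int_0^\infty\psi_n(t+t')\phi_n(t')\,\dd t'$, so that $0\leq q\leq q(0)=1/2$.
Stirling's formula gives $\max\phi_n\leq(2\pi(n-1))^{-1/2}$.
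For $n\geq25$ this is at most $1/(2m+2)$, because $(\sqrt n+1)/(\sqrt n-1)\leq3/2<\pi/2$.
Thus $q(t)\geq1/2-t/(2m+2)$, and $\int q\psi_m\,\dd t\geq m/4$.
Therefore
\begin{align*}
J_{\rm s}-J_0&=2\int_0^\infty qu\,\dd t+\norm{\phi_n*u}_2^2\\
&\leq-\frac m{20}+\frac m{90}+\frac m{81}<-\frac m{40}.
\end{align*}
Since $m\geq5\sqrt n/6$, the proof is complete.
\end{pf}

For instance, at $n=100$ every scaling-independently stable design retains more than $63\%$ of the open-loop error.
The sampled-data bound has the same leading term.

\begin{cor}\label{cor_sampled}
For the plant \eqref{chain} with $n\geq2$ and $\Delta t\leq1$, every response to a set-point change that satisfies Assumption~\ref{ass_storage} has
\begin{align*}
J\geq n-1-\sqrt{2n\ln(40n)} .
\end{align*}
\end{cor}
\begin{pf}
Put $d:=\sqrt{2n\ln(40n)}\geq1$.
We may assume $d<n$.
Let $u_{\rm I}(t):=\int_0^tu\,\dd t'$.
Theorem~\ref{thm_budget} with $\nu=1$ gives $|u_{\rm I}|\leq19n|r|$ on $[0,n]$.
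Since $\phi_n(0)=0$, we have $y=r\psi_n+\phi_n'*u_{\rm I}$.
On $[0,n-1]$ the function $\phi_n$ is increasing, so
\begin{align*}
y/r\geq1-t\phi_n-19n\phi_n\geq1-20n\phi_n .
\end{align*}
Hence $y^2/r^2\geq2y/r-1\geq1-40n\phi_n$ there.
With $s=d/n$,
\begin{align*}
\int_0^{n-d}\phi_n\,\dd t\leq\frac{{\rm e}^{s(n-d)}}{(1+s)^n}\leq{\rm e}^{-sd+ns^2/2}=\frac1{40n}.
\end{align*}
Integrating over $[0,n-d]$ gives $J\geq n-d-1$.
\end{pf}

\subsection{Comparison with Exact Optimization}

The plant, the input bound, and global stability do not by themselves force this loss.
To see this, we combine the terminal cost of \cite{Rawlings} with cheap control \cite{Kwakernaak}.

\begin{prop}\label{prop_exact}
For the plant \eqref{chain} and any $\ep>0$, there are $N$, $\Delta\tau$, and $P\succ0$ with the following property.
Solving Problem~\ref{ocp} exactly with period $\Delta\tau$ makes the origin globally asymptotically stable for every $\bar u>0$, and gives $J\leq\ep$ for all sufficiently small set-point changes.
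\end{prop}
\begin{pf}
Let $y^*$ be smooth and nonincreasing, equal to one near $t=0$ and to zero for $t\geq\ep/2$.
From $x(0)=\mathbf 1$, it is produced by the input $(1+\dd/\dd t)^ny^*$, which is supported in $[0,\ep/2]$, and $\norm{y^*}_2^2\leq\ep/2$.
Approximate this input in $L^2$ by a function with $N$ steps of length $\Delta\tau=\ep/(2N)$.
For large $N$ and then small $\sigma>0$, the resulting plan has
\begin{align}
\int_0^\infty\big(y^2+\sigma\norm x^2+\sigma u^2\big)\,\dd t\leq\ep .\label{cheap}
\end{align}

Take as $f$ the integral in \eqref{cheap}, with zero input after the horizon.
As $A_h$ is invertible, the contribution of the $j$-th interval is a positive definite form in $(u_j,x_{j+1})$.
The tail is a positive definite form in $x_N$.
Thus $f=\frac12w^\T Pw$ with $P\succ0$.

The zero input is always feasible, so the optimal value $f^*(x)$ lies between two positive multiples of $\norm x^2$.
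Shifting the optimal plan and appending a zero shows that $f^*$ decreases in each period by at least the cost of that period.
This gives global asymptotic stability and $r^2J\leq f^*(r\mathbf 1)$.
For small $|r|$, the plan in \eqref{cheap} multiplied by $r$ is feasible, so $f^*(r\mathbf 1)\leq r^2\ep$.
\end{pf}

\section{Conclusion}

We have bounded what can be gained by sharpening the stability conditions of iMPC.
For stable minimum-phase single-input plants and quadratic objectives, global stability under all row scalings imposes a lower bound on the error of small warm-started set-point changes in continuous time.
On a chain of $n$ lags, the attainable relative improvement over the open loop is of exact order $n^{-1/2}$.
For sampled-data controllers satisfying Assumption~\ref{ass_storage} with $\Delta t\leq1$, it is $O(\sqrt{\ln n/n})$.

These results have limits.
The bound \eqref{main} gives nothing for a plant with only a few lags, such as the DC motor in \cite{Moriyasu}.
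We have not determined the best constant in Theorem~\ref{thm_chain}, nor whether the logarithm in Corollary~\ref{cor_sampled} is needed.
The periodic solution of Theorem~\ref{thm_osc} is not shown to be attracting, and its scaling weights the first stage more heavily than the others.
Theorem~\ref{thm_main} therefore does not restrict conditions that prescribe the row scaling or that claim only regional stability.
These, together with multiplier dynamics designed against windup, remain possible ways to obtain better performance with a guarantee.

\appendix
\section*{Appendix~1 \ Proof of Lemma~\ref{lem_top}}
\begin{pf}
Suppose that $\mathcal F$ has no zero.
On $\partial\mathcal D\times\Sigma$, the straight-line homotopy from $\mathcal F$ to $(\Delta_j\hat v_j)_j$ is equivariant and has no zero.
Each loop $\Delta_j$ is homotopic in ${\rm GL}_N(\CC)$ to ${\rm diag}(\det\Delta_j,1,\ldots,1)$.
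Attach these homotopies to $\mathcal D$ as a collar.
Number the coordinates of $\mathcal E$ by $l=1,\ldots,d$, and let $j_l$ be the harmonic of the $l$-th coordinate.
We may now assume that, over $\partial\mathcal D$, the map $\mathcal F$ multiplies the $l$-th coordinate by a nonvanishing function $\epsilon_l$ on $\partial\mathcal D$.
The winding numbers $m_l$ of these functions satisfy $\sum_lm_l/j_l=\sum_jn_j/j\neq0$.

For a unit vector $b\in\CC^d$, let $\Pi(b)\in\Sigma$ be the normalization of $(b_1^{j_1},\ldots,b_d^{j_d})$.
When $b$ is replaced by ${\rm e}^{\im\varphi}b$, the $l$-th components of $\Pi(b)$ and of $\mathcal F(\cdot,\Pi(b))$ are multiplied by ${\rm e}^{\im j_l\varphi}$.
Both maps are therefore nowhere vanishing sections of $\bigoplus_l\mathcal O(j_l)$ over $\mathcal D\times\mathbb{CP}^{d-1}$.

Take two copies of $\mathcal D$, one carrying each section.
Glue them along $\partial\mathcal D$, using $\epsilon_l$ as the transition function of the $l$-th line bundle.
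The two sections match, so we obtain a nowhere vanishing section of a sum of $d$ line bundles over $S^2\times\mathbb{CP}^{d-1}$.
The top Chern class of this sum must vanish.

Let $\sigma$ be the suitably oriented generator of $H^2(S^2;\mathbb Z)$, and let $h$ be the hyperplane class of $\mathbb{CP}^{d-1}$.
The $l$-th line bundle has first Chern class $m_l\sigma+j_lh$.
Since $\sigma^2=0$ and $h^d=0$, the top class is
\begin{align*}
\prod_l(m_l\sigma+j_lh)=\Big(\prod_lj_l\Big)\Big(\sum_l\frac{m_l}{j_l}\Big)\sigma h^{d-1}\neq0,
\end{align*}
a contradiction.
\end{pf}

\section*{Appendix~2 \ Proof of Lemma~\ref{lem_res}}
\begin{pf}
As in \cite{Davies,Nikolski}, we use the Blaschke product of the spectrum.
The eigenvalues $a_1,\ldots,a_n$ of $A_{\rm d}$ satisfy $|a_l|\leq q:={\rm e}^{-\nu\Delta t}$.
Put
\begin{align*}
b(\xi):=\prod_{l=1}^n\frac{\xi-a_l}{1-\bar a_l\xi}=\sum_{j\geq0}b_j\xi^j .
\end{align*}
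The coefficients are real, and $b(A_{\rm d})=0$ by the Cayley--Hamilton theorem.
A single factor has the expansion $-a+(1-|a|^2)\sum_{j\geq1}\bar a^{j-1}\xi^j$.
The moduli of its coefficients sum to $1+2|a|\leq3$.
With weights $q^{-j/2}$, they sum to at most
\begin{align*}
|a|+q^{-1/2}\frac{1-|a|^2}{1-|a|^{1/2}}\leq5q^{-1/2}.
\end{align*}
Such sums are submultiplicative, so
\begin{align*}
\sum_{j\geq0}|b_j|\leq3^n,\quad\sum_{j>k}|b_j|\leq5^nq^{(k+1-n)/2}.
\end{align*}

On the unit circle $b(\xi)b(1/\xi)=1$, and hence
\begin{align*}
\xi^k-b(\xi)\sum_{j\leq k}b_j\xi^{k-j}=b(\xi)\sum_{j>k}b_j\xi^{k-j}.
\end{align*}
The left side is a power series whose value at $A_{\rm d}$ is $A_{\rm d}^k$.
The right side shows that the moduli of its coefficients sum to at most $15^nq^{(k+1-n)/2}$.
Since $\norm{A_{\rm d}}_*\leq1$,
\begin{align*}
\norm{A_{\rm d}^k}_*\leq\min\big(1,15^nq^{(k+1-n)/2}\big).
\end{align*}
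Comparing the Neumann series with an integral, we find
\begin{align*}
\Delta t\sum_{k\geq0}\norm{A_{\rm d}^k}_*&\leq\int_0^\infty\min\big(1,15^n{\rm e}^{-\nu(t-n\Delta t)/2}\big)\,\dd t\\
&=n\Delta t+(2n\ln15+2)/\nu,
\end{align*}
which is at most $n(\Delta t+8/\nu)$.
\end{pf}

\end{document}
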